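# An Arithmetic Criterion for Cost Privacy in High-Accuracy Distributed Resource Allocation

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper determines when agents that allocate a single resource with quadratic costs over public channels can keep their curvatures secret as the required accuracy grows. We admit all randomized algorithms with finitely many rounds of digital messages. The agents share no secret keys, and the eavesdropper is computationally unbounded and is told the optimal solution. Suppose that two agents each have two possible curvatures and that the other costs are known. We prove that both can stay hidden with probability bounded away from zero, at every prescribed accuracy, if and only if a cross-ratio of the supply slopes is an algebraic number but not an algebraic integer. For N agents with the same two possible slopes, this criterion separates two extremes. Either all N can stay hidden with probability bounded away from zero, or, on average over problem instances, all but one are exposed with probability tending to one. We also obtain the exact range of differential privacy parameters compatible with arbitrarily high accuracy when the slopes range over an interval and adjacent problems have the same solution.**

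## I. Introduction

In economic dispatch and related problems, agents must meet a common demand at least total cost, and each would like to keep its own cost confidential. Early distributed solutions exchange local gradients [2]. Later ones, such as [3] and the augmented Lagrangian algorithm of Kia [1], exchange only auxiliary variables. Privacy is a stated reason for this choice in [1], which leaves its characterization as future work.

Withholding gradients does not by itself stop an eavesdropper. Given the messages, the demand shares and the standard initialization, the three equations of [1, (9)] can be solved in turn for each agent's internal states and gradient. Similar attacks appear in [4], [5]. The underlying question is therefore whether *any* accurate algorithm can protect the part of a cost that the solution does not already disclose. For a quadratic cost, that part is the curvature.

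Existing remedies use private channels [6], encryption [7], or noise [8], [9]. The impossibility result of [8] concerns stable iterations with vanishing Gaussian or Laplace noise, and compares problems with different optimizers. For arbitrary protocols, Kushilevitz [10] characterized the finite functions that two parties can compute with perfect privacy, and [11] treats negligible leakage. Perfect privacy is impossible for several auction and market rules [12], [13], and [14] quantifies approximate privacy for the Vickrey auction. These results do not tell whether a fixed amount of privacy can survive as the error in a continuous allocation problem tends to zero.

We answer this question for two agents with two possible curvatures each (Theorem 5.1), and for networks whose agents have the same two possible curvatures (Theorem 5.2). The answer is arithmetic. For example, let every supply slope be 1 or 3. An odd number of agents can all stay hidden with a probability that does not depend on the accuracy. For an even number, every sufficiently accurate algorithm exposes all but one of them on most instances. For slopes in an interval, we deduce the exact limit of differential privacy at high accuracy (Corollary 5.1). We also show that two agents with uniformly distributed slopes can still defeat reconstruction with fixed positive probability (Corollary 5.2).

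Our solver uses p-adic lifting, as in Dixon's method [15]. One step of the impossibility proof adapts the indecomposability argument of [10], [11]. Another is a version, for sets of positive measure, of the principle that transcendental dilations destroy additive structure [16]. A dependence on the arithmetic of real parameters is also known for interference channels [17].

## II. Notations and Definitions

We write $|E|$ for Lebesgue measure, or for cardinality when $E$ is finite. The relations $a\gtrsim b$ and $b=O(a)$ are the same, and $a\asymp b$ means that $a\gtrsim b$ and $b\gtrsim a$. Implied constants never depend on the accuracy.

An *algebraic integer* is a root of a monic integer polynomial. We call a real number *fractional* if it is algebraic but not an algebraic integer. A rational number is thus fractional iff it is not an integer.

We use two standard facts [20]. First, the ring of integers $\mathcal O$ of a number field $\mathbb K\subset\mathbb R$ of degree $d$ is a lattice in $\mathbb R\times\mathbb R^{d-1}$. Here the first coordinate is the number itself, and the others come from its conjugates. Second, if $\omega\in\mathbb K$ is fractional, then $1/\omega\in\mathfrak p\mathcal O_{\mathfrak p}$ for some prime ideal $\mathfrak p$, where $\mathcal O_{\mathfrak p}$ is the localization at $\mathfrak p$.

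We also use the following two theorems.

*Theorem 2.1 (Balog–Szemerédi–Gowers and Freiman, cf. [18, Chapters 2 and 5]):* For every $C$ there is $C'$ with the following property. Let $A,B\subset\mathbb Z$ have at most $n$ elements each, and let $a+b=a'+b'$ have at least $n^3/C$ solutions with $a,a'\in A$ and $b,b'\in B$. Then some generalized arithmetic progression of rank at most $C'$ and cardinality at most $C'n$ contains at least $n/C'$ elements of $A$. □

*Theorem 2.2 (Furstenberg–Katznelson [19]):* Let $\mathcal C\subset\mathbb Z^d$ be finite and let $\delta>0$. For large $n$, every subset of $\{-n,\dots,n\}^d$ of density at least $\delta$ contains $v+j\mathcal C$ for some $v\in\mathbb Z^d$ and some integer $j\ge1$. □

## III. Problem Statement

We consider the problem of [1] for $N\ge 2$ agents with quadratic costs,

$$\min\ \sum_{i=1}^N\frac{(x^i-u^i)^2}{2a^i}\quad\text{subject to}\quad x^1+\cdots+x^N=\mathsf b. \tag{1}$$

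Agent $i$ knows its *slope* $a^i>0$, which is the inverse of its curvature, and its *offset* $u^i$. The KKT conditions are

$$\mathsf x_i^\star=a^ip^\star+u^i,\qquad \mathsf x_1^\star+\cdots+\mathsf x_N^\star=\mathsf b, \tag{2}$$

where $p^\star$ is the price. We call $z=(p^\star,\mathbf x^\star)$ the *solution*. The slopes and the solution determine the offsets.

An *algorithm* has a finite number $K$ of rounds. In each round, a designated agent publishes a finite bit string. The string is a measurable function of that agent's cost, its private random seed, and the earlier messages. The seeds are independent. At the end, each agent computes its allocation from its cost, its seed and the messages. No bound is placed on $K$, message length, memory or computation. Messages can be relayed, so the choice of connected communication graph plays no role.

Let $\tau_k$ denote the first $k$ messages, and call $\tau=\tau_K$ the *transcript*. Independence of the seeds gives the product form

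$$\mathbb P(\tau_k\mid\text{costs})=\prod_{i=1}^N h^i(\tau_k,a^i,u^i), \tag{3}$$

in which the $i$th factor changes only when agent $i$ speaks.

Each agent $i$ in a set $\mathcal I$ has a secret *type* $g^i\in\{0,1\}$, which selects one of two known slopes $a^i_0<a^i_1$. Its offset is also private. The costs of the remaining agents are fixed and known. The possible solutions then form an affine space of dimension $|\mathcal I|$, in which we fix a nonempty bounded open set $\mathcal Z$.

An algorithm is *$\epsilon$-accurate* if, for every type vector $g$ and every $z\in\mathcal Z$, all computed allocations are within $\epsilon$ of optimal with probability at least $1-\epsilon$. Let $P_{g,z}$ be the corresponding law of the transcript. We measure privacy by the *overlap*

$$D(z)=\sum_\tau\min_gP_{g,z}(\tau). \tag{4}$$

With probability $D(z)$, the transcript can be regarded as drawn from a law that does not depend on any of the types. Our objective is to decide whether $D$ can stay away from zero as $\epsilon\to0$. The algorithm may depend on $\epsilon$.

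## IV. An Arithmetic Solver for Optimal Resource Allocation

Usual iterations find the leading digits of the solution first. The solver below rounds the problem and then finds the least significant digits first. Every message is a digit of the rounded solution.

*Proposition 4.1 (Accuracy-independent overlap):* Let $\omega$ be fractional and let $\mathbf B$ be an integer matrix. Suppose that the solution has affine coordinates $\boldsymbol\xi=(\xi_i)_{i\in\mathcal I}$ such that each agent $i\in\mathcal I$ can compute, from its own cost, the number

$$v^i=\xi_i+g^i(\mathbf B\boldsymbol\xi)_i/\omega. \tag{5}$$

Then there is $c>0$ such that, for every $\epsilon\in(0,1/2)$, some $\epsilon$-accurate algorithm publishes $O(\log(1/\epsilon))$ bits and has $D(z)\ge c$ for all $z\in\mathcal Z$.

*Proof:* Take $\mathcal O$ and $\mathfrak p$ as in Section II, with $\mathbb K=\mathbb Q(\omega)$. Fix a large constant $\varrho$, and let $n$ be a large integer. Agent $i$ privately draws $V^i$ uniformly from the points of $\mathcal O$ within distance $\varrho$ of $(nv^i,0)$. The number of these points lies between $1$ and a constant $C$.

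Consider the rounded system

$$\Xi_i=V^i-g^i(\mathbf B\boldsymbol\Xi)_i/\omega,\qquad i\in\mathcal I. \tag{6}$$

Its matrix is congruent to the identity modulo $\mathfrak p$, so it has a unique solution with entries in $\mathcal O_{\mathfrak p}$. Once $\boldsymbol\Xi$ is known modulo $\mathfrak p^k$, equation (6) gives agent $i$ the class of $\Xi_i$ modulo $\mathfrak p^{k+1}$. At stage $k=0,1,\dots$, each agent publishes this refinement, which takes $O(1)$ bits. The messages depend only on $\boldsymbol\Xi$.

There are finitely many type vectors. Hence $\boldsymbol\Xi=n\boldsymbol\xi+O(1)$, its other conjugates are $O(1)$, and a fixed integer clears its denominators. After clearing denominators, the difference of two possible values of $\Xi_i$ has field norm $O(n)$. A nonzero element of $\mathfrak p^k$ has norm at least $2^k$ in absolute value. A preassigned number $O(\log n)$ of stages therefore determines $\boldsymbol\Xi$. The agents use $\boldsymbol\Xi/n$, which has error $O(1/n)$, so $n\asymp1/\epsilon$ suffices.

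Now fix $z$, and choose an integer $q\ge1$ with $q/\omega\in\mathcal O$. Choose $\Xi_i^0\in q\mathcal O$ within bounded distance of $(n\xi_i,0)$. For either type, the number $\Xi^0_i+g^i(\mathbf B\boldsymbol\Xi^0)_i/\omega$ belongs to $\mathcal O$. It lies within distance $\varrho$ of $(nv^i,0)$ if $\varrho$ was chosen large enough. The transcript belonging to $\boldsymbol\Xi^0$ thus has probability at least $C^{-|\mathcal I|}$ for every $g$. □

By enlarging $\varrho$, the last conclusion also holds when each $v^i$ is perturbed by $O(1/n)$.

## V. Privacy of Distributed Algorithms at High Accuracy

We begin with $\mathcal I=\{1,2\}$ and write $g=(\alpha,\gamma)$. Let $A_{\alpha\gamma}$ be the sum of all $N$ slopes under these types. Define the cross-ratio

$$\chi=\frac{A_{01}A_{10}}{(a^1_1-a^1_0)(a^2_1-a^2_0)}. \tag{7}$$

The denominator equals $A_{01}A_{10}-A_{00}A_{11}$, so $\chi>1$.

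Put $c_\gamma=A_{0\gamma}-a^1_0$. By (2), agent 1 knows $\mathsf x^\star_1-a^1_\alpha p^\star$ and agent 2 knows $\mathsf x_1^\star+c_\gamma p^\star$. Introduce the coordinates

$$z_1=\mathsf x_1^\star-a_0^1p^\star,\qquad z_2=-(a_1^1-a_0^1)(\mathsf x_1^\star+c_0p^\star)/A_{10}.$$

Up to known nonzero factors, the two agents then know $u=X_\alpha(z)$ and $w=Y_\gamma(z)$, where

$$X_0=z_1,\quad X_1=z_1+z_2,\quad Y_0=z_2,\quad Y_1=z_1+\chi z_2. \tag{8}$$

Each input is thus a line, and the solution is the intersection of the two lines. The Jacobians $J_{\alpha\gamma}$ of $z\mapsto(X_\alpha,Y_\gamma)$ are $J_{00}=J_{10}=1$, $J_{01}=\chi$ and $J_{11}=\chi-1$.

The next two lemmas are proved in the Appendix.

*Lemma 5.1 (Sets with four small projections):* Let $E\subset\mathbb R^2$ be measurable with $|E|\ge c>0$. Suppose that each form in (8) maps $E$ into a set of measure at most $1/c$.

(a) If $\chi$ is transcendental, some unit disc meets $E$ in measure at least $c'$.

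(b) If $\chi$ is an algebraic integer and $\mathcal C\subset\mathbb Z[\chi]^2$ is finite, then $|\{(z,s)\in\mathbb R^3:z+s\mathcal C\subset E\}|\ge c'$.

Here $c'>0$ depends only on $c$, $\chi$ and $\mathcal C$.

*Lemma 5.2 (Coarse position is informative about the types):* For each $c_1>0$ there is $c_2>0$ such that, for each $\theta>0$, the following holds for some $B\ge1$. Let $(\alpha,u)$ and $(\gamma,w)$ be independent, with densities on $\{0,1\}\times\mathbb R$. Suppose that each of the four component densities is at least $c_1$ on a subset of $[-1/c_1,1/c_1]$ of measure at least $c_1$. Let $z$ be the intersection of the two lines. Then there are a type pair $g_0$ and a $B$-Lipschitz function $\phi:\mathbb R^2\to[-1,1]$, supported in $\{\|z\|\le B\}$, such that

$$\mathbb E[\phi(z)1_{g=g_0}]\ge c_2,\qquad|\mathbb E\phi(z)|\le\theta,\qquad\mathbb E[|\phi(z)|1_{z\in U}]\le\theta \tag{9}$$

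for every disc $U$ of radius $1/B$.

*Theorem 5.1 (Criterion for two agents):* Let $\mathcal I=\{1,2\}$.

(i) If $\chi$ is fractional, there is $c>0$ such that, for every $\epsilon>0$, some $\epsilon$-accurate algorithm has $D(z)\ge c$ for all $z\in\mathcal Z$.

(ii) If $\chi$ is transcendental or an algebraic integer, then $\int_{\mathcal Z}D(z)\,dz\to0$ as $\epsilon\to0$, uniformly over $\epsilon$-accurate algorithms.

*Proof:* For (i), the number $\omega=\sqrt\chi$ is fractional. With $\boldsymbol\xi=(z_1,\omega z_2)$, the agents know $\xi_1+\alpha\xi_2/\omega$ and $\xi_2+\gamma\xi_1/\omega$. Proposition 4.1 applies.

For (ii), suppose that the integral stays bounded below along a sequence of algorithms with $\epsilon\to0$.

*Step 1: An event on which both types stay uncertain.* Rescale $z$ so that the four forms map $\mathcal Z$ into $[-\frac12,\frac12]$. Draw $\alpha,\gamma$ uniformly from $\{0,1\}$ and $u,w$ uniformly from this interval, all independently. The density of $z$ is constant on $\mathcal Z$. Hence $\mathbb E[D(z)1_{z\in\mathcal Z}]\ge2\eta$ for a fixed $\eta>0$.

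By (3), the inputs are independent given $\tau_k$. Call their conditional densities $\mu_k$ and $\nu_k$. Only the speaker's density changes in a round. The *four values at $z$* are $\mu_k(j,X_j(z))$ and $\nu_k(j,Y_j(z))$ for $j=0,1$. At the true inputs, put

$$m_k=\mu_k(\alpha,u),\qquad R_k=\mu_k(1-\alpha,X_{1-\alpha}(z))/m_k,$$

and define $m'_k,R'_k$ from $\nu_k$ in the same way.

By Bayes' rule, $R_k$, $R_k'$, $1/m_k$ and $1/m'_k$ are nonnegative supermartingales conditionally on the inputs. Also $m_0=m_0'=1/2$, and $R_0=R_0'=1$ on $\mathcal Z$. The maximal inequality gives

$$\mathbb P(m_k\text{ reaches }\lambda\text{ and later is at most }\lambda/C)\le1/C, \tag{10}$$

and likewise for $m'_k$.

Given $\tau$ and agent 2's input and seed, agent 2's output is accurate only if $(\alpha,u)$ lies in a set of measure $O(\epsilon)$. The part of this set on which $\mu_K<\epsilon^{-1/2}$ has conditional probability $O(\epsilon^{1/2})$. The same holds with the agents exchanged, so

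$$\mathbb P\big(z\in\mathcal Z,\ \min(m_K,m'_K)<\epsilon^{-1/2}\big)=O(\epsilon^{1/2}). \tag{11}$$

Let $L=8/\eta$. Let $S$ be the event that $z\in\mathcal Z$, that $R_k,R'_k\in[1/L,L]$ for all $k$, and that $m_K,m_K'\ge\epsilon^{-1/2}$.

On $\mathcal Z$ we have $D(z)\le\mathbb E[\min(1,R_K,R_K')\mid z]$. By optional stopping, paths on which $R_k$ falls below $1/L$ contribute at most $1/L$ to this expectation. Paths on which it exceeds $L$ have probability at most $1/L$. The same bounds hold for $R_k'$. With (11), we obtain $\mathbb P(S)\ge\eta$ for small $\epsilon$.

*Step 2: Every scale is visited.* A *public time* is a stopping time of the transcript, possibly infinite. We claim that there is $c>0$ such that every $\lambda\in[1,\epsilon^{-1/2}]$ has a public time $t=t(\lambda)$ with

$$\mathbb P\big(S,\ t<\infty,\text{ and the four values at }z\text{ at time }t\text{ lie in }[c\lambda,\lambda/c]\big)\ge c. \tag{12}$$

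Let $\kappa$ and $\kappa'$ be the first rounds at which $m_k\ge\lambda$ and $m_k'\ge\lambda$, respectively. On $S$ they are finite, and they differ because only one agent speaks at a time. The argument below is symmetric in the agents, so assume $\mathbb P(S,\kappa<\kappa')\ge\eta/2$.

Set $t_0=0$, and let $t_n$ be the first $k>t_{n-1}$ such that $\mathbb P(t_{n-1}<\kappa\le k\mid\tau_k)\ge\eta/4$. These are public times. The events $\{t_{n-1}<\kappa\le t_n<\infty\}$ are disjoint, so

$$\sum_{n\ge1}\mathbb P(t_n<\infty)\le4/\eta. \tag{13}$$

The event $\kappa'=k$ is determined by $(\tau_k,\gamma,w)$, and on it agent 2 speaks in round $k$. Given these data, agent 1's input therefore still has density $\mu_{k-1}$. Let $t_n$ be the last of the above times before $k$. By construction, the event $t_n<\kappa\le k-1$ has conditional probability less than $\eta/4$. Summing over $k$ gives

$$\mathbb P(S,\ \kappa\le t_n<\kappa'\text{ for some }n)\ge\eta/4.$$

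At such a time $m'_{t_n}<\lambda$. By (10), also $m_{t_n}\ge\lambda/C$, outside an event of probability at most $1/C$. Moreover, at any finite public time $t$,

$$\mathbb E[R_tm_t/m_t'\mid\tau_t]\le\sum_gJ_g\int\mu_t(0,X_0(z))\,\mu_t(1,X_1(z))\,dz=O(1).$$

On $S$ we have $R_t\ge1/L$. Markov's inequality and (13) show that, with probability $1-O(1/C)$, either $S$ fails or $m_{t_n}\le Cm'_{t_n}$ at every finite $t_n$.

Take $C$ large. With probability at least $\eta/8$, the event $S$ holds and all four values are $\asymp\lambda$ at some $t_n$. By (13), $\mathbb P(t_n<\infty)\le4/(\eta n)$, so we may restrict $n$ to a bounded range. One value of $n$ then gives (12).

Given $\tau_t$, let $E^0$ be the set of points of $\mathcal Z$ whose four values lie in $[c\lambda,\lambda/c]$. Each form maps $E^0$ into a set of measure at most $1/(c\lambda)$. On $E^0$, the conditional density of $z$ is $\asymp\lambda^2$. Given $\tau_t$ and $z\in E^0$, each type pair has probability $\gtrsim1$.

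*Step 3: The transcendental case.* By (12), with probability at least $c/2$ the time $t$ is finite and $\mathbb P(z\in E^0\mid\tau_t)\ge c/2$. For such $\tau_t$, Lemma 5.1(a) applies to $\lambda E^0$. It gives a disc of radius $1/\lambda$, with center $z^0$, that meets $E^0$ in measure $\gtrsim\lambda^{-2}$. In the coordinates $\lambda(z-z^0)$, the conditional law of the inputs satisfies Lemma 5.2, with $c_1$ independent of $\lambda$.

Put $c_3=cc_2/2$ and $\theta=c_3^2/6$, and take the resulting $B$. Use the scales $\lambda_j=(B^2/\theta)^j$ for $1\le j\le n$, where $n>2/c_3^2$ is fixed. They all lie below $\epsilon^{-1/2}$ when $\epsilon$ is small.

Let $\mathbf e_g$ denote the standard basis of $\mathbb R^4$. At scale $\lambda_j$, define

$$\Phi_j=\phi(\lambda_j(z-z^0))\,\mathbf e_{g_0}$$

for the prefixes just described, and $\Phi_j=0$ otherwise. Here $\phi$, $z^0$ and $g_0$ depend on $\tau_{t(\lambda_j)}$. By (9), $\mathbb E\langle\mathbf e_g,\Phi_j\rangle\ge c_3$.

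Let $j<l$. Suppose first that $t(\lambda_j)\le t(\lambda_l)$, and condition on the later prefix. On the support of $\Phi_l$, the function $\Phi_j$ is within $\theta$ of a known constant. The conditional mean of $\Phi_l$ has norm at most $\theta$. This case contributes at most $2\theta$ to $|\mathbb E\langle\Phi_j,\Phi_l\rangle|$.

In the opposite order, the supporting disc of $\Phi_l$ is known at time $t(\lambda_j)$. In the coordinates of scale $j$, its radius is at most $1/B$. By (9), this case contributes at most $\theta$. Consequently,

$$n^2c_3^2\le\mathbb E\Big\|\sum_{j=1}^n\Phi_j\Big\|^2\le n+3\theta n^2=n+n^2c_3^2/2,$$

which contradicts the choice of $n$.

*Step 4: A finite configuration for algebraic integers.* Let $\chi$ be an algebraic integer of degree $d$. Choose an integer $h\ge1$ so large that

$$\mathcal B=\Big\{\sum_{j=0}^{d-1}n_j\chi^j:n_j\in\mathbb Z,\ |n_j|\le h\Big\}$$

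contains $\chi^d$, and put $\mathcal C=\mathcal B\times\mathcal B$. For each agent, form a graph whose vertices are that agent's lines through points of $\mathcal C$. Each point is an edge joining the agent's two lines through it.

Both graphs are connected. Indeed, let $e=\chi^j$ with $0\le j<d$, and let $b,b+e\in\mathcal B$. The points $(b,e)$ and $(b+e,0)$ have the same $X_1$, so they connect the lines $X_0=b$ and $X_0=b+e$. The points $(\chi e,b)$ and $(0,b+e)$ have the same $Y_1$, so they connect $Y_0=b$ and $Y_0=b+e$. Every line of type 1 is adjacent to a line of type 0. Connectivity is inherited by each copy $z+s\mathcal C$ with $s\ne0$.

*Step 5: A period with little leakage.* We take constants $\theta$ small and $\Lambda$ large, as required below. Let $\sigma_j(z)$ be the first round at which one of the four values at $z$ is at least $\Lambda^j$. Let $O_j$ be the event that $z\in\mathcal Z$ and one of the following occurs:

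- $\sigma_{j+1}(z)=\infty$;
- there are rounds $\sigma_j(z)\le k<k'\le\sigma_{j+1}(z)$ with $R_k\in[c^2,c^{-2}]$ and $R_{k'}\le2^{-1/|\mathcal C|}R_k$, or the same holds for $R'$.

Each such decrease is a downcrossing of one of finitely many fixed intervals. Doob's crossing inequality and (11) give $\sum_{j=1}^n\mathbb P(O_j)\le C+o(1)$ for fixed $n$ and $\Lambda$, with $C$ independent of both. For large $n$ and small $\epsilon$, some $j\le n$ therefore has $\mathbb P(O_j)\le\theta$.

Put $\lambda=\Lambda^{j+1/2}$ and $t=t(\lambda)$. Let $E$ consist of the points $z\in E^0$ with $\sigma_j(z)\le t<\sigma_{j+1}(z)$ and

$$\mathbb P(O_j\mid\tau_t,z,g)\le\sqrt\theta\quad\text{for all four }g. \tag{14}$$

The condition $\sigma_j(z)\le t$ is automatic for large $\Lambda$. By (10), the condition $t<\sigma_{j+1}(z)$ removes probability $O(\Lambda^{-1/2})$ from the event in (12). By Markov's inequality, (14) removes $O(\sqrt\theta)$. We can thus fix a prefix $\tau_t$ for which $|E|\asymp\lambda^{-2}$. Lemma 5.1(b) gives

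$$|\{(z,s):z+s\mathcal C\subset E\}|\gtrsim\lambda^{-3}, \tag{15}$$

with a constant independent of $\theta$ and $\Lambda$.

*Step 6: The algebraic integer case.* Fix a copy $z+s\mathcal C\subset E$ with $s\neq0$, and let $\sigma$ be the minimum of $\sigma_{j+1}$ over its points. On its lines, put $F_k=\mu_k/\mu_t$ and $G_k=\nu_k/\nu_t$. Given $\tau_t$ and inputs $(\ell,\ell')$, a continuation $\tau_k$ has probability

$$\mathbb P(\tau_k\mid\tau_t)\,F_k(\ell)\,G_k(\ell').$$

Say that the copy *splits* at the first round $k\le\sigma$ at which $\max F_k>2\min F_k$ or $\max G_k>2\min G_k$.

Suppose that agent 1 causes the split; the other case is symmetric. The values of $G_k$ are then still within a factor of two. Follow a simple path in agent 1's graph from a maximizer of $F_k$, stopping at the first value below half the maximum. Some edge of this path lowers $F_k$ by a factor exceeding $2^{1/|\mathcal C|}$, starting from at least half the maximum.

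Take as inputs the upper line of this edge and either line of agent 2 through the corresponding point. For these inputs, the continuation implies $O_j$. Its probability is at least one quarter of its probability under any other inputs from the copy. Summing over continuations and using (14), a split has probability at most $16|\mathcal C|\sqrt\theta$ under any such inputs.

Run the algorithm from $\tau_t$ with solution $z$ and types $(0,0)$. For small $\theta$, with probability at least $1/2$ the time $\sigma$ is finite and no split occurs. On this event, some $F_\sigma$ or $G_\sigma$ is at least $c\sqrt\Lambda$.

Let $k^*$ be the first round after $t$ at which $F_k$ or $G_k$ at the true input is at least $c\sqrt\Lambda/2$. This time does not depend on $s$. On the above event, $k^*\le\sigma$. Since $(1,1)\in\mathcal C$ and there is no split,

$$\max\{\mu_{k^*}(0,z_1+s),\ \nu_{k^*}(0,z_2+s)\}\ge c^2\lambda\sqrt\Lambda/4.$$

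For a fixed continuation, the set of $s$ satisfying this inequality has measure at most $8/(c^2\lambda\sqrt\Lambda)$. By Fubini's theorem, for each $z$ the set of $s$ with $z+s\mathcal C\subset E$ has at most twice that measure. Integrating over $z\in E$ bounds the left side of (15) by $O(\lambda^{-3}\Lambda^{-1/2})$. This is a contradiction for large $\Lambda$. □

Part (ii) remains true if the eavesdropper sees only the messages crossing a cut that separates agents 1 and 2. Each side of the cut can then be treated as one party.

*Theorem 5.2 (All agents or at most one):* Let all $N$ agents have the possible slopes $a_0<a_1$, and put $\omega=Na_0/(a_1-a_0)$.

(i) If $\omega$ is fractional, there is $c>0$ such that, at every accuracy, some algorithm has overlap at least $c$ among all $2^N$ type vectors, for every $z\in\mathcal Z$.

(ii) Otherwise, draw $g$ uniformly from $\{0,1\}^N$ and, independently, $z$ uniformly from $\mathcal Z$. From $(\tau,z)$, an eavesdropper can name $N-1$ agents and give all their types correctly with probability tending to one as $\epsilon\to0$, uniformly over $\epsilon$-accurate algorithms.

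*Proof:* For (i), put $\xi_i=\mathsf x_i^\star-a_0p^\star-\mathsf b/N$. By (2), $u^i-\mathsf b/N=\xi_i+g^i\sum_j\xi_j/\omega$. Proposition 4.1 applies.

For (ii), fix a pair $i,j$ and the costs of the other agents, of which $m$ have type 1. Then (7) gives $\chi=(\omega+m+1)^2$, which is not fractional. Let $\bar D_{ij}$ be the overlap for this pair, averaged over $z$ and the other types. Apply Theorem 5.1 on each plane obtained by fixing the other offsets. Dominated convergence gives $\bar D_{ij}\to0$ along every sequence of algorithms with $\epsilon\to0$.

By (3), the types are independent given $(\tau,z)$. Let $e_i$ be the conditional probability of agent $i$'s less likely type. Then $\mathbb E[e_ie_j]=\bar D_{ij}/4\to0$, so the second largest $e_i$ tends to zero in mean. The eavesdropper omits an agent with the largest $e_i$ and reports the more likely type of each of the others. □

Next, let all slopes range over a nondegenerate compact interval in $(0,\infty)$, and require accuracy for all of them. Agent $i$ is *$(\beta,\delta_i)$-private* if

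$$P(\mathcal T)\le e^\beta\tilde P(\mathcal T)+\delta_i$$

for every set $\mathcal T$ of transcripts, whenever $P,\tilde P$ arise from problems that differ only in agent $i$'s cost and have the same solution in $\mathcal Z$.

*Corollary 5.1 (Differential privacy at high accuracy):* Fix $0<\beta<\infty$ and $\delta_1,\dots,\delta_N\in[0,1]$. Algorithms making each agent $i$ $(\beta,\delta_i)$-private exist at every accuracy if and only if

$$\sum_{i=1}^N(1-\delta_i)\le1.$$

In particular, the least possible common value of the $\delta_i$ is $1-1/N$.

*Proof:* Choose slopes $a_0<a_1$ in the interval with transcendental ratio, and use the random model of Theorem 5.2(ii). Let $L_i$ be the likelihood ratio of the transcript when agent $i$'s type is switched at fixed $z$.

For $\theta\in(0,1)$, privacy gives $\mathbb P(L_i\ge\theta)\ge1-\delta_i-e^\beta\theta$. By (3), switching two types gives the ratio $L_iL_j$. Hence $\mathbb P(L_i\ge\theta,L_j\ge\theta)\le\bar D_{ij}/\theta^2\to0$. Bonferroni's inequality yields $\sum_i(1-\delta_i-e^\beta\theta)\le1$. Letting $\theta\to0$ proves necessity.

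Conversely, select an agent publicly at random, choosing $i$ with probability at least $1-\delta_i$. Fix a small $s>0$. The others publish their costs precisely enough for the selected agent to compute a price $p'$ with $|p'-p^\star|\le\beta s/4$. That agent publishes $\hat p\in s\mathbb Z$ with probability proportional to $e^{-|\hat p-p'|/s}$.

Changing the selected agent's cost at a fixed solution changes these probabilities by a factor of at most $e^\beta$. Agent $i$ is therefore $(\beta,\delta_i)$-private. Each agent outputs its supply at price $\hat p$, which is $\epsilon$-accurate for small $s$. □

Fractional cross-ratios are countable, but agents can produce one by choosing which alternatives to hide among.

*Corollary 5.2 (Reconstruction can fail for continuous slopes):* Let $N=2$ and $\mathsf b=0$. Draw the slopes uniformly from $[1,2]$ and the offsets uniformly from $[-1,1]$, all independently. There is $c>0$ such that, at every accuracy, some algorithm has the following property. With probability at least $c$, both slopes have conditional variance at least $c$ given the transcript and the solution.

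*Proof:* Agent 1 divides $[1,3/2)$ into $n$ equal cells and names the cell containing $a^1$ or $a^1-1/2$. Let $a_0$ be its left endpoint, and let $a_1=a_0+1/2$.

The function $\psi(s)=\log\frac{a_1+s}{a_0+s}$ is decreasing and uniformly bi-Lipschitz on $[1,2]$. Its range has length at least $\log1.05>2h$, where $h=\log(101/99)$.

Agent 2 states whether $\psi(a^2)\in[\psi(2),\psi(2)+2h)$. If not, both agents publish rounded costs. If so, agent 2 divides this interval into $2n$ equal cells and names the pair of cells, one a shift of the other by $h$, that contains $\psi(a^2)$. The left endpoints define two nominal slopes with $\chi/(\chi-1)=e^h$, that is, $\chi=101/2$.

The agents run the solver of Theorem 5.1(i) with their nominal slopes and true offsets. The error is $O(1/n)$, with uniform constants.

With probability $\gtrsim1$, the solver is run and $|p^\star|,|\mathsf x_1^\star|<1/3$. Given such a solution, the slopes have density proportional to $a^1+a^2$ on $[1,2]^2$. The announcements leave four rectangles of comparable area. By the observation after Proposition 4.1, one continuation has probability $\gtrsim1$ throughout all four. On that continuation, each rectangle has conditional probability $\gtrsim1$. For large $n$, each agent's two cells are a distance $\gtrsim1$ apart, which proves the claim. □

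## VI. A Numerical Example

Let three generators have slopes 1 or 3, so that $\omega=3/2$. Take $\mathsf b=600$, $p^\star=2$ and $\mathbf x^\star=(197,200,203)$. Then $\boldsymbol\xi=(-5,-2,1)$, and agent $i$ holds $v^i=\xi_i-4g^i$.

Take $n=1$, and consider the draw in which rounding leaves these integers unchanged. With $\mathfrak p=(2)$, iteration (6) publishes the following residues.

| Modulus | Agent 1 | Agent 2 | Agent 3 |
|---|---|---|---|
| 2 | 1 | 0 | 1 |
| 4 | 3 | 2 | 1 |
| 8 | 3 | 6 | 1 |
| 16 | 11 | 14 | 1 |

The table is identical for all eight type vectors. Other draws can reveal types through the rounded solution, but the probability of a fully ambiguous draw stays bounded below as $n$ grows.

With a fourth generator, $\omega=2$. Theorem 5.2(ii) then shows that every sufficiently accurate algorithm exposes three of the four types on most instances.

## VII. Conclusions

We studied whether cost privacy can survive arbitrarily high accuracy in quadratic resource allocation over public channels. For two agents with two possible slopes each, it survives exactly when the cross-ratio (7) is algebraic and not an algebraic integer. This gives an all-or-one alternative for networks with a common pair of slopes. It also gives the exact limit of differential privacy between problems with the same solution.

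The positive results require the accuracy to be fixed in advance, and the overlap they guarantee may be small. The negative results give no useful rate in $\epsilon$. Sharp rates, a criterion for hiding three or more agents with different slope pairs, and problems with several resources remain open.

## Appendix

### Proof of Lemma 5.1

A *progression* of rank $d$ is a set

$$H=\{\varphi(\mathbf v)+e:\mathbf v\in\Gamma,\ \|\mathbf v\|\le1,\ |e|\le\ell\},$$

where $\Gamma$ is a lattice in a $d$-dimensional Euclidean space, $\varphi$ is a linear functional, and $\ell>0$. Write $H^{(s)}$ for the set with bounds $s$ and $s\ell$ in place of $1$ and $\ell$. Write $A\preceq B$ if $O(1)$ translates of $B$ cover $A$. For bounded $s$ and $d$, a maximal 1-separated set of lattice points in the ball of radius $s$ shows that $H^{(s)}\preceq H$.

*A progression adapted to $E$.* Let $A,B\subset\mathbb R$ have measure $O(1)$. Suppose that addition maps a subset of $A\times B$ of measure $\gtrsim1$ into a set of measure $O(1)$. The Cauchy–Schwarz inequality gives $\int(1_A*1_B)^2\gtrsim1$.

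Approximate $A$ and $B$ in measure by finite unions of cells of a fine grid of mesh $\ell$. The sets of cell indices satisfy Theorem 2.1 with $n\asymp1/\ell$. Enclose the coefficient box of the resulting arithmetic progression in an ellipsoid whose lattice points are covered by $O(1)$ translates of the box. This gives a progression of rank and measure $O(1)$, a translate of which meets $A$ in measure $\gtrsim1$.

Apply this to the sets containing the $z_1$- and $z_2$-projections of $E$. Remove such pieces from the first set as long as its remainder carries a quarter of $E$. The process ends after $O(1)$ steps. Do the same for the second set. It follows that a part of $E$ of measure $\gtrsim1$ lies in a translate of $H_1\times H$, for two progressions of bounded rank and measure $\asymp1$.

On this part, $z_1+z_2$ takes values in a set of measure $O(1)$. By Fubini's theorem, some $W=H_1\cap(s-H)$ has measure $\gtrsim1$. A maximal disjoint family of sets $h+W$ with $h\in H_1$ has $O(1)$ members, since they all lie in $H_1+H_1$. Maximality gives $H_1\preceq W-W\preceq H$. The same argument for $z_1+\chi z_2$ gives $\chi H\preceq H_1$. Hence, for some $z^0$,

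$$\chi H\preceq H,\qquad|H|\asymp1,\qquad|E\cap(z^0+H\times H)|\gtrsim1. \tag{16}$$

*Part (a).* We show by induction on the rank that $H\preceq[-1,1]$, which suffices by (16). This is immediate if the rank is zero. It is also immediate if the shortest nonzero lattice vector has length $\gtrsim1$, because $H$ is then a union of $O(1)$ intervals of length $2\ell\le|H|$.

Call a nonzero $\mathbf v\in\Gamma$ a *relation* if $\|\mathbf v\|\le C$ and $|\varphi(\mathbf v)|\le C\ell$. The constant $C$ is chosen below.

Suppose that a relation exists. Project $\Gamma$ orthogonally onto $\mathbf v^\perp$, restrict $\varphi$, and replace $\ell$ by $\ell+|\varphi(\mathbf v)|/\|\mathbf v\|$. The resulting progression $H'$ has rank $d-1$ and contains $H$.

Every element of $H'$ has the form $\varphi(\mathbf w+s\mathbf v)+e$, with $\mathbf w$ in the projected lattice, $\|\mathbf w\|\le1$, $|s|\le1/\|\mathbf v\|$ and $|e|\le\ell$. Changing $s$ by at most one puts $\mathbf w+s\mathbf v$ in $\Gamma$. Thus $H'\subset H^{(C+2)}$. Therefore $H'$ satisfies (16), and the induction applies.

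It remains to find a relation when the shortest vector $\mathbf v_0$ is sufficiently short. Suppose that there is none. Let $Q$ translates of $H$ cover $\chi H$, and take $C\ge5Q+2$.

If $\mathbf v\in\Gamma$ and $Q\|\mathbf v\|\le1$, then two of the numbers $j\chi\varphi(\mathbf v)$, $0\le j\le Q$, lie in the same translate. Hence, for some integer $1\le q\le Q$ and some $\mathbf v'\in\Gamma$,

$$q\chi\varphi(\mathbf v)=\varphi(\mathbf v')+e,\qquad r:=\max(\|\mathbf v'\|,|e|/\ell)\le2. \tag{17}$$

We claim that $r\le5Q^2\|\mathbf v\|$. Otherwise put $h=\lceil3/r\rceil\le5/r$. Then (17) also applies to $hq\mathbf v$. For some $q'\le Q$, it represents $q'hq\chi\varphi(\mathbf v)$ with size at most 2. Multiplying (17) by $q'h$ represents the same number with size between 3 and $5Q$. The two representations differ, so their lattice vectors differ by a relation. This contradiction proves the claim.

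Iterate (17) from $\mathbf v_0$. We obtain lattice vectors $\mathbf v_0,\dots,\mathbf v_d$ of length $O(\|\mathbf v_0\|)$ and bounded positive integers $q_j$ with

$$\varphi(\mathbf v_j)=q_j\chi^j\varphi(\mathbf v_0)+O(\ell).$$

The $(n+1)^{d+1}$ combinations $\sum_jn_j\mathbf v_j$ with $0\le n_j\le n$ lie in a ball containing $O(n^d)$ lattice points. Thus $\sum_jn_j\mathbf v_j=0$ for some bounded integers $n_j$, not all zero. It follows that

$$\Big(\sum_jn_jq_j\chi^j\Big)\varphi(\mathbf v_0)=O(\ell).$$

The polynomial in parentheses is nonzero and belongs to a finite family independent of $C$. Since $\chi$ is transcendental, $|\varphi(\mathbf v_0)|=O(\ell)$, with a constant independent of $C$. For large $C$, the vector $\mathbf v_0$ is a relation, which is a contradiction.

*Part (b).* Identify $\mathbb Z[\chi]$ with an integer lattice through its power basis, and let $\mathcal B_n$ be the box with coefficients bounded by $n$. By (16), $bH\preceq H$ for each fixed $b\in\mathbb Z[\chi]$.

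Classify the points $s\in H$ by recording, for each $b\in\mathcal B_n$, a covering translate that contains $bs$. Some class has measure bounded below, with a bound depending on $n$. Its difference set contains a measurable set $H_n$ of the same measure. Every $s\in H_n$ satisfies $s\mathcal B_n\subset H-H$.

Let $\Omega=z^0+H^{(3)}\times H^{(3)}$. Then $|\Omega|=O(1)$, independently of $n$. For $s\in H_n$ and $v\in\mathcal B_n^2$, the set of $z\in\Omega$ with $z+sv\in E$ has measure $\gtrsim1$, by (16).

Average over $v$. For a set of $z$ of measure $\gtrsim1$, the set $\{v\in\mathcal B_n^2:z+sv\in E\}$ has density at least some $\delta>0$ independent of $n$. Fix $n$ by Theorem 2.2. For every such $(z,s)$ there is a pair $(v,j)$, from a fixed finite list, with $z+sv+js\mathcal C\subset E$.

One pair serves a set of $(z,s)$ of measure $\gtrsim1$. The linear map $(z,s)\mapsto(z+sv,js)$ has determinant $j\ge1$, which proves (b). □

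### Proof of Lemma 5.2

Put $c_2=c_1^{20}/(2\chi^2)$. Suppose that, for some $\theta$, there are counterexamples with $B\to\infty$. Pass to a subsequence along which the four component measures converge vaguely. By the lower bound on the densities, the absolutely continuous parts of the limits have mass at least $c_1^2$ each. Call their densities $\mu_\alpha$ and $\nu_\gamma$.

The measures $\mathbb P(z\in\cdot,\ \text{types}=g)$ converge vaguely to measures $P_g$, whose absolutely continuous parts have densities

$$p_g(z)=J_g\,\mu_\alpha(X_\alpha(z))\,\nu_\gamma(Y_\gamma(z)).$$

Put $P=\sum_gP_g$, $p=\sum_gp_g$, $\pi_g=p_g/p$ and $\bar\pi_g=\int p_g/\int p$. The polynomial

$$\Psi(\pi)=\pi_{00}\pi_{11}-(1-1/\chi)\pi_{01}\pi_{10}$$

is 1-Lipschitz on the probability simplex. By the values of the Jacobians, it vanishes at $\pi(z)$ whenever $p(z)>0$.

On the other hand, $\bar\pi$ is a product distribution with entries at least $c_1^4$, so $\Psi(\bar\pi)\ge c_1^8/\chi$. Hence $\|\pi(z)-\bar\pi\|\ge c_1^8/\chi$ whenever $p(z)>0$. Since $\int p\ge4c_1^4$, some $g_0$ satisfies

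$$\int(\pi_{g_0}-\bar\pi_{g_0})^2p\ge2c_2.$$

Let $\phi_0=\pi_{g_0}-\bar\pi_{g_0}$, set to zero where $p=0$ and on a Lebesgue null set carrying the singular part of $P$. Then $\int\phi_0\,dP=0$ and $\int\phi_0\,dP_{g_0}\ge2c_2$.

Choose a compactly supported Lipschitz function $\phi$, with values in $[-1,1]$, within $\min(\theta,c_2)/2$ of $\phi_0$ in $L^1(P)$. By vague convergence, the first two conditions in (9) hold for all sufficiently late members of the sequence.

If the third failed infinitely often, a subsequence of the offending discs would shrink to a point. The measure $|\phi|P$ would have an atom of mass at least $\theta$ there. This is impossible, because $\phi_0$ vanishes at the atoms of $P$. So $\phi$ satisfies all the requirements for large $B$, which is a contradiction. □
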